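# Conditional Rotation and the Inadmissibility of Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a model selection procedure can be improved, at every value of the regression coefficients, by rotating between the same least squares forecasts according to the current values of the predictors. A classical result says that no selection procedure improves on another in this sense. We show that rotation reverses this conclusion. In a Gaussian regression with three or more candidate models, every data-dependent selection procedure is strictly beaten by a rotation rule, whatever the number of predictors. With two models, all selection procedures are beaten if and only if the models share at least four predictors. We also give necessary and sufficient conditions for rotation to beat the strategy of staying with one model. These results are exact in finite samples and need neither an informative monitoring instrument nor a restriction on predictor strength. For nested models we give a closed-form rule whose gain can exceed that of any unconditional forecast combination.

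Keywords: Forecast rotation; model selection; admissibility; Stein effect

JEL classifications: C53, C52, C44

## 1 Introduction

A forecaster who has estimated several models must often report the forecast of just one. The usual practice is to let the estimation sample decide, through an information criterion, a significance test or a comparison of past accuracy (Diebold and Mariano (1995)). Decision theory gives this practice some support. Stone (1981) proves that a natural selection criterion is admissible. Kempthorne (1984) proves that *all* variable selection procedures are admissible for choosing among least squares fits: a procedure that gains on another at some coefficient values must lose at others.

However, the choice can also respond to conditions at the forecast date, as proposed by Giacomini and White (2006). Zhu and Timmermann (2021) show that such rotation lowers expected loss when the predictors and a monitoring instrument have suitable strengths. They note that these conditions are hard to test, and argue informally that little is lost by rotating when they fail. A basic question remains open. Is there a way to rotate that improves on the forecaster's current procedure *whatever* the coefficients are?

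This paper answers the question for the Gaussian linear model. With three or more models, rotation strictly beats every selection procedure that is not constant. This includes AIC, BIC, cross-validation and sequential testing. We also determine exactly which constant procedures are beaten, which completes the classification for three or more models. With two models, nested or not, every selection procedure is beaten if and only if the models share at least four predictors.

In our setting no instrument is correlated with the innovations or with their products with the predictors. The gains come from estimation error alone. When two forecasts nearly agree, exchanging them costs very little, and by deciding when to exchange them the forecaster can imitate a small change in the estimated coefficients. This works even for coefficients on which the models agree. Shared predictors, which Zhu and Timmermann (2021, footnote 4) suggest projecting out, are therefore decisive for our question.

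It has long been known that selection can be improved by reporting a number that *none* of the models produces. Examples are shrinkage (James and Stein (1961); Sclove et al. (1972)) and model averaging (Hansen (2007); Cui and Yang (2026)). Our rules always report one of the original forecasts. Selection that depends on the new predictor values is studied by Claeskens and Hjort (2003), Yang (2008) and van Ommen (2014), who develop risk estimates or oracle bounds rather than uniform dominance. Barbieri and Berger (2004) characterize Bayes selection of a single model for all future predictor values. The idea that averaging over regressors can create a Stein effect in a scalar problem appears in Brown (1990). Our proofs use the classical admissibility methods of Blyth (1951), Stein (1955), Karlin (1958), Sacks (1963), Brown (1971) and Brown and Hwang (1982). The new ingredient is a pair of matching bounds on what can be achieved by exchanging forecasts.

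Section 2 describes the environment. Section 3 compares rotation with selection for arbitrary sets of models. Section 4 develops an explicit rule for nested models, and Section 5 concludes. Proofs are in the appendices.

## 2 Forecast Environment

We first put the forecasts in a standardized form and then define the two classes of rules to be compared.

### 2.1 Least Squares Forecasts

Consider the data generating process

$$y_{t+1}=\beta'x_t+\varepsilon_{t+1},\qquad t=0,\dots,n, \tag{2.1}$$

where $\beta\in\mathbb R^k$ is unrestricted. The innovations are i.i.d. $N(0,\sigma^2)$ and independent of the predictors. Until Section 4.3, $\sigma^2$ is known. The forecaster observes $y_1,\dots,y_n$ and $x_0,\dots,x_n$, and predicts $y_{n+1}$. We condition on $x_0,\dots,x_{n-1}$ and assume that $\hat\Sigma=n^{-1}\sum_{t<n}x_tx_t'$ is nonsingular.

There are $K\ge2$ distinct models. Model $j$ restricts $\beta$ to a linear subspace of dimension $k_j$, typically by omitting predictors, and is estimated by least squares. All of the models may be misspecified.

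Let $\hat\beta$ be the unrestricted estimator. Let $\Gamma$ be lower triangular with positive diagonal and $\Gamma\hat\Sigma\Gamma'=I$, and set

$$x=\Gamma x_n,\qquad \theta=\sqrt n\,\Gamma'^{-1}\beta/\sigma,\qquad Z=\sqrt n\,\Gamma'^{-1}\hat\beta/\sigma .$$

Then $Z\sim N(\theta,I_k)$ is independent of $x$. The forecast of model $j$ is

$$\hat y_j=\sigma n^{-1/2}x'P_jZ,$$

where $P_j$ is an orthogonal projection of rank $k_j$. Two models *share $q$ predictors* if the ranges of their projections intersect in a space of dimension $q$.

**Assumption 1.** *Either $x=\tilde x$, or $x=(1,\tilde x')'$ and every model includes the intercept. The vector $\tilde x\in\mathbb R^{\tilde k}$ has a density $f$ such that, for some constants $c_0,C_0>0$,*

$$c_0\mathbf 1\{\|v\|\le c_0\}\le f(v)\le C_0(1+\|v\|)^{-\tilde k-3}.$$

The assumption concerns the distribution of the current predictors given their past, which we treat as known. It holds if the non-constant predictors follow a Gaussian VAR with nonsingular innovations, however persistent. An intercept counts as one predictor.

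### 2.2 Selection and Rotation

A *rotation rule* $a$ reports $\hat y_j$ with probability $a_j(Z,x)$, where the $a_j$ are measurable, nonnegative and sum to one. A *selection rule* $s$ is a rotation rule whose probabilities $s_j(Z)$ do not depend on $x$. Since $Z$ is sufficient, every choice based on the estimation sample is equivalent to a selection rule. This includes choices based on pseudo out-of-sample losses computed within that sample. A selection rule is *constant* if $s_j=1$ almost everywhere for some $j$.

The mean squared forecast error of $a$ equals $\sigma^2\{1+R(\theta,a)/n\}$, where

$$R(\theta,a)=\mathbb E\sum_{j=1}^K a_j(Z,x)\{x'(P_jZ-\theta)\}^2. \tag{2.2}$$

**Definition 1.** A rule $a$ *beats* $s$ if $R(\theta,a)<R(\theta,s)$ for every $\theta\in\mathbb R^k$. A rule $s$ is *admissible* if no rotation rule has weakly smaller risk at every $\theta$ and strictly smaller risk at some $\theta$.

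It helps to recall why Kempthorne's theorem holds. Every orthogonal projection satisfies

$$\|P_jz-z/2\|=\|z\|/2. \tag{2.3}$$

Under the prior $\theta\sim N(0,I)$ the posterior mean is $Z/2$, which is equally far from all the fitted models. If $\mathbb Exx'=I$, all selection rules therefore have the same average risk, and none can beat another.

## 3 Comparing Rotation with Model Selection

### 3.1 Three or More Models

**Proposition 1.** *Suppose that Assumption 1 holds and $K\ge3$. Then every selection rule that is not constant is beaten by a rotation rule.*

No condition is placed on the number of predictors or on how the models overlap. Three distinct models already exist when $k=2$. In particular, the result applies when $\mathbb Exx'=I$, where no selection rule can deliver such an improvement.

The proof again uses (2.3). The fitted vectors lie on a sphere, so no three of them are collinear. Exchanges with two different rivals can then move the selected model's coefficients, on average, in any direction. We show that an unbeaten selection rule must consequently make its fitted vector a limit of posterior means. Such a limit is an analytic function of the data and cannot pass from one model to another. This argument establishes existence. The improvements in the remaining propositions are constructed directly.

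*Remark 1.* Some restriction on the distribution of $x$ is needed. Suppose that the models are coordinate subspaces and that $x$ always has a single nonzero coordinate. Then $|x'(P_jZ-Z/2)|$ does not depend on $j$, and the argument below (2.3) shows that no rotation rule beats another.

### 3.2 Pairwise Comparisons

**Proposition 2.** *Suppose that Assumption 1 holds, that $K=2$, and that the two models share $q$ predictors.*

*(1) If $q\ge4$, every selection rule, constant or not, is beaten by a rotation rule.*

*(2) If $q\le3$, both constant rules are admissible.*

The models may be nested or non-nested, and the number of unshared predictors plays no role.

A heuristic calculation explains why the critical number is four rather than the familiar three. The forecasts lie within $\delta$ of each other with probability of order $\delta$. Exchanging them on that event moves the average forecast by order $\delta^2$ and adds squared error of order $\delta^3$. A shift of size $v$ thus costs $v^{3/2}$, whereas ordinary shrinkage costs $v^2$. If $A$ denotes the estimated shared coefficients, the affordable shift is of order $A/\|A\|^3$ in place of the James–Stein shift $A/\|A\|^2$. The benefit is governed by its divergence, which is $(q-3)/\|A\|^3$.

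### 3.3 Staying with a Single Model

It remains to treat the constant rules when $K\ge3$.

**Proposition 3.** *Suppose that Assumption 1 holds and $K\ge3$. The rule that always uses model $j$ is beaten in each of the following cases, and is admissible otherwise.*

*(a) Some other model nests model $j$, and $k_j\ge4$.*

*(b) No other model nests model $j$, the matrices $P_lP_j$, $l\ne j$, are not all equal, and $k_j\ge5$.*

*(c) No other model nests model $j$, the matrices $P_lP_j$, $l\ne j$, are all equal, and $k_j+q\ge8$. Here $q$ is the number of predictors that model $j$ shares with each rival.*

The equality in case (c) is exceptional. It holds, for example, if all rivals keep the same $q$ predictors of model $j$ and otherwise use only predictors that are orthogonal in the sample to model $j$.

Propositions 1 and 3 together decide the admissibility of every selection rule for every set of three or more models. The following special case covers all-subset searches and nested sequences.

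**Corollary 1.** *Suppose that Assumption 1 holds and that one of the $K\ge2$ models nests all the others. Then every selection rule is beaten by a rotation rule if and only if every model has at least four predictors.*

## 4 Nested Models

The rules behind Section 3 may randomize and may depend on $f$. For two nested models with elliptical predictors, we next give a rule that does neither.

### 4.1 An Explicit Rotation Rule

**Assumption 2.** *There are two models. Model 1 contains the first $q\ge4$ predictors and model 2 contains all $k=q+d$ predictors. The distribution of $x$ is spherically symmetric with $\mathbb Exx'=I$.*

Let $RSS_j$ be the residual sum of squares of model $j$, let $RSS_0=\sum_{t=1}^n y_t^2$, and define the Wald statistics

$$W_1=(RSS_0-RSS_1)/\sigma^2,\qquad W_2=(RSS_1-RSS_2)/\sigma^2.$$

Let $s$ select model 2 if $W_2>\bar W$, and let $\hat y_S$ be the selected forecast. The thresholds $\bar W=0$, $2d$, $d\log n$ and $\infty$ give the big model, AIC, BIC and the small model. For $c>0$, form the target

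$$\hat y^*=\hat y_S-\frac{c}{W_1}\sqrt{\frac{W_2}{W_2+\kappa}}\;\hat y_1,\qquad \kappa=4\max\{3-d,0\}. \tag{4.1}$$

The rule $a^*$ reports whichever of $\hat y_1$ and $\hat y_2$ is closer to $\hat y^*$, and keeps $\hat y_S$ in case of a tie.

**Proposition 4.** *Suppose that Assumption 2 holds and $0<c\le\frac32(q-3)$. Then $a^*$ beats $s$ for every $\bar W\in[0,\infty]$. Specifically, with $U=4c^2/\{4c^2+W_1(W_2+\kappa)\}$,*

$$R(\theta,s)-R(\theta,a^*)\ge\frac2\pi\,\mathbb E\left[\sqrt{W_2/W_1}\;U\left(q-3-\tfrac23c+2U\right)\right]>0. \tag{4.2}$$

Roughly speaking, the rule follows the selected model unless the two forecasts are close, in which case it reports the one nearer to zero. It is linear in the instruments $(\hat y_2-\hat y_1)^2$ and $\hat y_2^2-\hat y_1^2$. A moving average of the latter is among the instruments of Zhu and Timmermann (2021). Here the coefficients come from two Wald statistics, so no monitoring window is required.

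### 4.2 Expected Gains from Rotation

Write $\theta_A=P_1\theta$ and $\theta_B=\theta-\theta_A$ for the shared and additional coefficients.

**Proposition 5.** *Suppose that Assumption 2 holds, let $c=q-3$, and let $q\to\infty$. The following hold for any choice of $\bar W$.*

*(1) If $d$ and $\|\theta_B\|$ are fixed and $\|\theta_A\|^2/q\to\alpha<\infty$, then*

$$R(\theta,a^*)=q-\frac2\pi\,\mathbb E\big[\sqrt{W_2}\big]\sqrt{\frac q{1+\alpha}}+o(\sqrt q).$$

*Every combination $(1-\omega)\hat y_1+\omega\hat y_2$ whose weight does not depend on $x$ has risk at least $q$, even if $\omega$ depends on the sample and on the true $\theta$.*

*(2) If $d=q$ and $\|\theta_A\|^2=\|\theta_B\|^2=q$, then both models have risk $2q$, while $R(\theta,a^*)/(2q)\to1-1/(2\pi)$.*

In part 1, selection or combination can gain at most $d$ relative to the big model, whereas the gain from rotation grows without bound. In part 2, rotation removes about 16% of the excess mean squared error of two equally accurate models. By Proposition 4, neither gain is paid for by a loss relative to $s$ at other coefficient values.

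### 4.3 Dependent Data and Unknown Variance

The rule (4.1) is computed without knowledge of the predictors' distribution. Its advantage carries over to non-Gaussian time series under local-to-zero coefficients.

**Assumption 3.** *The two models are as in Assumption 2, and the data follow (2.1) with $\beta=n^{-1/2}\bar\beta$ for a fixed $\bar\beta$. The earlier distributional conditions are replaced by the following.*

*(i) $\{x_t,\varepsilon_t\}$ is strictly stationary and beta-mixing, and $\mathbb E(\varepsilon_{t+1}\mid x_i,\varepsilon_i,\ i\le t)=0$.*

*(ii) $\sigma^2=\mathbb E\varepsilon_t^2$ and $\Sigma=\mathbb Ex_tx_t'$ are finite and positive definite, and $\mathbb E\varepsilon_{t+1}^2x_tx_t'=\sigma^2\Sigma$.*

*(iii) $\Sigma^{-1/2}x_t$ has a spherically symmetric density.*

Expected losses need not exist under these conditions, so we use the trimmed asymptotic risk of Hansen (2016).

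**Proposition 6.** *Suppose that Assumption 3 holds. Fix $\bar W$ and $0<c\le\frac32(q-3)$, and compute $W_1$ and $W_2$ with $RSS_2/n$ in place of $\sigma^2$. Then, for every $\bar\beta$,*

$$\lim_{M\to\infty}\lim_{n\to\infty}\mathbb E\min\{n(\hat y-\beta'x_n)^2/\sigma^2,\ M\}$$

*is strictly smaller when $\hat y$ is the forecast of $a^*$ than when it is the forecast of $s$.*

## 5 Conclusion

The admissibility of model selection rests on choosing the model before looking at the current predictors. Once that restriction is lifted, no data-dependent selection rule among three or more models remains admissible, and a single model remains admissible only in the low-dimensional cases left by Proposition 3. Between two models, four shared predictors are necessary and sufficient for rotation to improve on every selection rule.

The improvement is relative to a given procedure, not to an oracle that knows which model is best. It concerns the part of forecast loss due to estimation and omitted predictors, and a forecaster who may report any number can also use shrinkage. We have not classified the data-dependent rules for two models that share fewer than four predictors, and the exact results assume a known variance.

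## Appendix A Technical results used in the proofs

Assumption 1 is maintained through Section B.3. The letter $C$ denotes a finite constant that depends only on the models and on $f$, and may change from line to line. We write $\mathbb E_x$ for expectation over $x$ alone, $\phi$ for the standard normal density and $\langle v\rangle=(1+\|v\|^2)^{1/2}$. The risk of always using model $j$ is $R(\theta,j)$.

Let $\mathcal V$ be $\mathbb R^k$ if there is no intercept, and the space of vectors with first coordinate zero otherwise. Every difference $(P_l-P_j)z$ lies in $\mathcal V$. We call $z$ *generic* if $P_1z,\dots,P_Kz$ are distinct. Almost every $z$ is generic.

We use the identity of Stein (1981): $\mathbb E\,V(Z)'(Z-\theta)=\mathbb E\operatorname{div}V(Z)$ for a bounded, weakly differentiable vector field $V$ whose derivatives have finite expectation.

A *prior* is a finite measure $\Pi$ with finite second moments. Its marginal density is $m(z)=\int\phi(z-\theta)\Pi(d\theta)$ and its posterior mean is $\mu(z)$. The posterior variance contributes equally to the loss of every forecast. Hence, for any two rules,

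$$\int\{R(\theta,s)-R(\theta,a)\}\Pi(d\theta)=\int m\,\mathbb E_x\sum_j(s_j-a_j)\{x'(P_jz-\mu)\}^2dz. \tag{A.1}$$

The first lemma shows what an exchange of forecasts can achieve.

**Lemma 1.** *There exist constants $c_1,c_2>0$ with the following property. Let $w=(P_l-P_j)z\ne0$, let $e\perp w$ with $\|e\|\le1$, and let $\delta\in[0,1]$. There is a function $\chi(x)\in[0,1]$, jointly measurable in $(x,w,e,\delta)$, such that for every $\theta$, switching from model $j$ to model $l$ with probability $\chi(x)$ changes the $\mathbb E_x$-expected loss by*

$$2c_1\delta^2\|w\|\,e'(P_jz-\theta)+c_2\delta^3\,w'\{w+2(P_jz-\theta)\}. \tag{A.2}$$

*Proof.* Put $u=w/\|w\|$, $\xi=x'u$ and $x_\perp=x-\xi u$. Let $\mathcal C$ be the cylinder on which $|\xi|\le c_0/2$ and the projection of $x_\perp$ on $\mathcal V$ has length at most $c_0/2$. The factor $c_0\mathbf 1_{\mathcal C}/f(\tilde x)$ lies in $[0,1]$. Multiplying by it turns the law of $x$ into a fixed multiple of the uniform law on $\mathcal C$, whose expectation we denote by $\bar{\mathbb E}$.

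Under that law, $\xi$ is uniform on $[-c_0/2,c_0/2]$ and independent of $x_\perp$. The matrix $\Omega=\bar{\mathbb E}x_\perp x_\perp'$ is invertible on $u^\perp$, with eigenvalues that do not depend on $u$. So there is a constant $\eta>0$ with $\eta|x_\perp'\Omega^{-1}e|\le1$ on $\mathcal C$. With $J=\mathbf 1\{|\xi|\le\delta c_0/2\}$, define

$$\chi=\frac{c_0\mathbf 1_{\mathcal C}}{f(\tilde x)}\,J\,\frac{1+\eta\operatorname{sign}(\xi)\,x_\perp'\Omega^{-1}e}{2}.$$

Terms that are odd in $\xi$ have zero mean. Thus $\mathbb E_x[\chi\xi x]$ is a fixed multiple of $\eta\bar{\mathbb E}[|\xi|J]\,e+\bar{\mathbb E}[\xi^2J]\,u$, which gives

$$\mathbb E_x[\chi\xi x]=c_1\delta^2e+c_2\delta^3u.$$

A switch changes the loss by $\|w\|\,\xi\,x'\{w+2(P_jz-\theta)\}$, and (A.2) follows. □

The second lemma shows that an exchange cannot achieve much more. For $t\ge0$ and $b>0$, let $\Psi(t,b)=t^3/(t+b)$. This function is increasing in $t$. It is also convex in $t$, since its second derivative is $2-2b^3/(t+b)^3$.

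**Lemma 2.** *For $0\neq w\in\mathcal V$, $\gamma\in\mathbb R^k$ and any measurable $\chi(x)\in[0,1]$,*

*(i) $\mathbb E_x\{2(x'w)(x'\gamma)-\tfrac14(x'w)^2\}_+\le C\,\Psi(\|\gamma\|,\|w\|)$;*

*(ii) $\mathbb E_x[\chi\,|x'w|\,|x'\gamma|]\le C\|\gamma\|\,\|w\|^{-1/3}\,(\mathbb E_x[\chi\,(x'w)^2])^{2/3}$.*

*Proof.* For $t>0$, let $F_t=\{|x'w|\le t\|w\|\|x\|\}$. On the shell $2^i\le1+\|\tilde x\|<2^{i+1}$, the set $F_t$ has volume at most $Ct2^{i\tilde k}$, and $\|x\|^2f(\tilde x)\le C2^{-i(\tilde k+1)}$. Summing over $i\ge0$ and using $\mathbb E\|x\|^2<\infty$ gives

$$\mathbb E_x[\|x\|^2\mathbf 1_{F_t}]\le C\min\{1,t\}.$$

The integrand in (i) is at most $4\|x\|^2\|\gamma\|^2$ and vanishes outside $F_t$ for $t=8\|\gamma\|/\|w\|$. This proves (i).

For (ii), let $h=\mathbb E_x[\chi(x'w)^2]$, which we may assume positive. Splitting on $F_t$ gives

$$\mathbb E_x[\chi|x'w|\|x\|]\le Ct^2\|w\|+\frac{h}{t\|w\|}.$$

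Take $t=(h/\|w\|^2)^{1/3}$. □

The next lemma is the necessary condition of Stein (1955). We include a proof for our setting.

**Lemma 3.** *Fix a rule $s$ and a point $\theta_0$. Suppose that no rule $a$ satisfies both $R(\cdot,a)\le R(\cdot,s)$ and $R(\theta_0,a)<R(\theta_0,s)$. Then for each $\epsilon>0$ there is a finitely supported prior with $\Pi(\{\theta_0\})\ge1$ for which (A.1) is less than $\epsilon$ for every $a$.*

*Proof.* The rules form a convex, weak* compact set of bounded functions of $(z,x)$. Each $R(\theta,\cdot)$ is linear and weak* continuous. By compactness there are $\theta_1,\dots,\theta_N$ such that the compact convex set

$$\mathcal Y=\{(R(\theta_i,a)-R(\theta_i,s))_{i=0}^N:\ a\text{ is a rule}\}$$

is disjoint from $\{y:y_0\le-\epsilon,\ y_1\le0,\dots,y_N\le0\}$. Strict separation gives weights $p_i\ge0$ with $\sum_ip_iy_i>-p_0\epsilon$ on $\mathcal Y$. Since $0\in\mathcal Y$, we have $p_0>0$. Give $\theta_i$ the mass $p_i/p_0$. □

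**Lemma 4.** *Suppose that $R(\cdot,a)\le R(\cdot,j)$. Put $w_l=(P_l-P_j)z$ and*

$$H(z)=\sum_{l\ne j}\mathbb E_x[a_l(z,x)(x'w_l)^2].$$

*Consider a prior whose posterior mean can be written, for each $l\ne j$, as $\mu=P_jz+tw_l+\gamma_l$ with a constant $t\le1/4$. Then*

$$\frac12\int mH\,dz\le2\sum_{l\ne j}\int m\,\mathbb E_x[a_l(x'w_l)(x'\gamma_l)]\,dz. \tag{A.3}$$

*Proof.* Apply (A.1), whose left side is nonnegative, and note that

$$\{x'(P_jz-\mu)\}^2-\{x'(P_lz-\mu)\}^2=2(x'w_l)(x'\gamma_l)-(1-2t)(x'w_l)^2.\qquad\square$$

If $H=0$ almost everywhere, then $a$ reports $\hat y_j$ with probability one under every $\theta$. To prove that model $j$ is admissible, it therefore suffices to show that $H=0$ for every $a$ as in Lemma 4.

## Appendix B Proofs of main results

### B.1 Proof of Proposition 1

Let $s$ be a selection rule that satisfies the hypothesis of Lemma 3 at some $\theta_0$. Steps 1 to 3 show that $s$ is constant. Define

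$$G_j(z,\mu)=\mathbb E_x\Big[\{x'(P_jz-\mu)\}^2-\min_l\{x'(P_lz-\mu)\}^2\Big]\ge0.$$

**Step 1: for generic $z$, $G_j(z,\mu_i)\to0$ implies $\mu_i\to P_jz$.**

By (2.3), no three of the points $P_lz$ are collinear. Hence two of the vectors $w_l=(P_l-P_j)z$ are linearly independent. There is then $\eta>0$, depending on $z$, such that every vector $\gamma$ has a component of length at least $\eta\|\gamma\|$ orthogonal to one of the two.

Take $\gamma=\mu-P_jz\neq0$. Let $w$ be the vector just described and $e$ the unit vector along that component. Lemma 1, with $\mu$ in place of $\theta$, gives

$$G_j(z,\mu)\ge\delta^2\|w\|\big\{2c_1\eta\|\gamma\|-c_2\delta(\|w\|+2\|\gamma\|)\big\}.$$

Fix $\tau>0$. For a small $\delta$ that depends only on $z$ and $\tau$, the right side is at least $c_1\eta\delta^2\|w\|\tau$ whenever $\|\gamma\|\ge\tau$. The claim follows.

**Step 2: the selected fit is a limit of posterior means.**

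Take priors $\Pi_i$ from Lemma 3 with $\epsilon=2^{-i}$, and let $\mu_i$ be their posterior means. Their marginal densities are at least $\phi(z-\theta_0)$. Apply (A.1) to the rule that chooses the model with $x'P_lz$ closest to $x'\mu_i(z)$. This gives

$$\int\phi(z-\theta_0)\sum_js_j(z)G_j(z,\mu_i(z))\,dz\le2^{-i}.$$

The integrand therefore tends to zero almost everywhere. By Step 1, for each $j$,

$$\mu_i(z)\to P_jz\quad\text{for almost every $z$ with }s_j(z)>0. \tag{B.1}$$

**Step 3: the limit is analytic.**

This step follows Sacks (1963) and Brown (1971). Let $\tilde\Pi_i$ be the probability measure proportional to $e^{-\|\theta\|^2/2}\Pi_i(d\theta)$, and let $\psi_i(z)=\log\int e^{z'\theta}\tilde\Pi_i(d\theta)$. Then $\psi_i$ is convex, $\psi_i(0)=0$ and $\nabla\psi_i=\mu_i$. It follows that $\psi_i(z)\le z'\mu_i(z)$.

By (B.1), $\sup_i\psi_i(z)<\infty$ for almost every $z$, and hence for every $z$ by convexity. Each exponential moment of $\tilde\Pi_i$ is thus bounded in $i$. A subsequence converges weakly, and along it $\mu_i\to\nabla\psi$ pointwise by uniform integrability. Here $\psi$ is the logarithm of the Laplace transform of the limit, which is finite everywhere. So $\nabla\psi$ is real analytic on $\mathbb R^k$.

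For some $j$ the set $\{s_j>0\}$ has positive measure. By (B.1) and analyticity, $\nabla\psi(z)=P_jz$ for all $z$. Applying (B.1) again, $s_l(z)=0$ at almost every generic $z$ for each $l\ne j$. Hence $s$ is constant.

**Step 4: strict improvement everywhere.**

Let $s$ be nonconstant. By the previous steps, for every $\theta_0$ there is a rule that is nowhere worse than $s$ and is strictly better at $\theta_0$. Risks are continuous in $\theta$, so it is strictly better on an open neighborhood of $\theta_0$. Countably many of these neighborhoods cover $\mathbb R^k$. A mixture of the corresponding rules, with positive weights, beats $s$. □

### B.2 Proof of Proposition 2

We first prove an admissibility lemma, which is also used for Proposition 3.

**Lemma 5.** *Always using model $j$ is admissible in each of these cases:*

*(i) $k_j\le3$;*

*(ii) $k_j=4$ and no other model nests model $j$;*

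*(iii) $K=2$ and $q\le3$.*

*Proof.* Let $a$, $w_l$ and $H$ be as in Lemma 4.

**Step 1: construct the priors.**

In cases (i) and (ii), let $S$ be the range of $P_j$, and let $\Pi_\perp$ be the unit mass at zero in $S^\perp$.

In case (iii), let $l$ be the other model and $S$ the intersection of the two ranges. The restriction $M$ of $\frac34P_j+\frac14P_l$ to $S^\perp$ has eigenvalues in $[0,1)$. Let $\Pi_\perp=N(0,M(I-M)^{-1})$. Its posterior mean is $M$ times the $S^\perp$-component of $z$.

For $L\ge1$ and $\alpha\in S$ with $\rho=\|\alpha\|$, let $h(\alpha)=2-L^{-1}\log\log\rho$ on the shell $L<\log\log\rho<2L$. Set $h=1$ inside the shell and $h=0$ outside it. Use the prior

$$\Pi_L=h(\alpha)^3d\alpha\otimes\Pi_\perp.$$

Integration by parts shows that its posterior mean is $P_jz+tw_l+\gamma$, where $\gamma=\mathbb E[3\nabla h/h\mid Z=z]$. Here $t=0$ in cases (i) and (ii), and $t=1/4$ in case (iii). If $S=\{0\}$, the prior is $\Pi_\perp$ and $\gamma=0$.

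**Step 2: bound the possible gain.**

Let $m_L$ be the marginal density and $\tau=3\|\nabla h\|/h$. Subtract $\frac14\int m_LH$ from both sides of (A.3). Lemma 2(i) and Jensen's inequality, applied conditionally on $Z$, give

$$\int m_LH\le C\sum_{l\ne j}\int m_L\,\Psi(\|\gamma\|,\|w_l\|)\le C\sum_{l\ne j}\int\mathbb E_\theta\Big[\frac{\tau^3}{\tau+\|w_l\|}\Big]\Pi_L(d\theta). \tag{B.2}$$

Let $u_l$ be a unit eigenvector of $P_l-P_j$ with nonzero eigenvalue, so that $\|w_l\|\ge|u_l'z|/C$. In case (ii), $P_l-P_j$ does not vanish on $S$, so we can choose $u_l$ not orthogonal to $S$.

For $X\sim N(b,1)$ and $\tau>0$,

$$\mathbb E\frac1{\tau+|X|}\le\frac{C\log(2+1/\tau)}{1+|b|}. \tag{B.3}$$

Indeed, the region $|X|\ge(1+|b|)/2$ contributes at most $2/(1+|b|)$. On the remaining interval the density is at most $C(1+|b|)^{-2}$, and the Lebesgue integral of $1/(\tau+|X|)$ is at most $C(1+|b|)\log(2+1/\tau)$.

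**Step 3: let $L\to\infty$.**

Only the shell contributes to (B.2). On it, $h^3\tau^3=27(L\rho\log\rho)^{-3}$ and $\log(2+1/\tau)\le C\log\rho$.

The surface integral of $(1+|u_l'\theta|)^{-1}$ over $\{\|\alpha\|=\rho\}$ is at most $C\rho^2\log\rho$. In cases (i) and (iii) this holds because $\dim S\le3$. In case (ii) the sphere has area $C\rho^3$, and the average of the integrand is at most $C\rho^{-1}\log\rho$, because a coordinate of a uniform point on the unit sphere of $\mathbb R^4$ has a bounded density.

Combining (B.2) and (B.3),

$$\int m_LH\le\frac C{L^3}\int_{L<\log\log\rho<2L}\frac{d\rho}{\rho\log\rho}=\frac C{L^2}.$$

Since $m_L\ge m_1>0$, it follows that $H=0$ almost everywhere. □

**Proof of Proposition 2.** Part (2) is Lemma 5(iii).

For part (1), let $Q$ be the projection on the shared space, and put

$$A=QZ,\quad B=Z-A,\quad \theta_B=(I-Q)\theta,\quad\zeta=B-\theta_B,\quad D=P_2-P_1,\quad b=\|DB\|.$$

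The vectors $A$ and $B$ are independent, and $DZ=DB$ is orthogonal to the shared space.

Draw a model according to $s$. Then switch to the other model as in Lemma 1, with

$$e=-A/\langle A\rangle,\qquad\delta=\epsilon\langle A\rangle^{-1}\langle B\rangle^{-1},\qquad 0<\epsilon\le1.$$

Whichever model $j$ was drawn, $e'(P_jZ-\theta)=-A'(A-Q\theta)/\langle A\rangle$. Moreover,

$$|w'\{w+2(P_jZ-\theta)\}|=|(DB)'\{(P_1+P_2-2I)B+2\zeta\}|\le2b(\|B\|+\|\zeta\|)\le2b\langle B\rangle\langle\zeta\rangle.$$

We also have $\operatorname{div}(A\langle A\rangle^{-3})\ge(q-3)\langle A\rangle^{-3}$. By (A.2) and Stein's identity, the resulting rule $a$ satisfies

$$R(\theta,a)-R(\theta,s)\le2\epsilon^2\,\mathbb E\langle A\rangle^{-3}\Big\{-c_1(q-3)\,\mathbb E\frac b{\langle B\rangle^2}+c_2\epsilon\,\mathbb E\frac{b\langle\zeta\rangle}{\langle B\rangle^2}\Big\}. \tag{B.4}$$

It remains to compare the last two expectations uniformly in $\theta$. The inequality $\langle v+v'\rangle^2\le2\langle v\rangle^2\langle v'\rangle^2$ yields

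$$\mathbb E\frac{b\langle\zeta\rangle}{\langle B\rangle^2}\le\frac{2\,\mathbb E[b\langle\zeta\rangle^3]}{\langle\theta_B\rangle^2}\le\frac{C(1+\|D\theta\|)}{\langle\theta_B\rangle^2},\qquad \mathbb E\frac b{\langle B\rangle^2}\ge\frac{\mathbb E[b\langle\zeta\rangle^{-2}]}{2\langle\theta_B\rangle^2}\ge\frac{1+\|D\theta\|}{C\langle\theta_B\rangle^2}.$$

The last step uses the symmetry of $\zeta$ and the bound $\|D\theta+D\zeta\|+\|D\theta-D\zeta\|\ge2\max\{\|D\theta\|,\|D\zeta\|\}$. Hence a single small $\epsilon$ makes (B.4) negative for all $\theta$. □

### B.3 Proof of Proposition 3

The proof uses Lemma 5 and two further lemmas. Relabel so that $j=1$, and write $P=P_1$, $B=(I-P)z$ and $w_l=(P_l-P)z$.

If the matrices $P_lP$, $l\ne1$, are all equal, the shared space $\{v:Pv=P_lv=v\}$ is the same for every rival. We then let $Q$ be the projection on it. Otherwise we set $Q=0$. In both cases put

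$$A_0=Qz,\qquad A_1=Pz-A_0,\qquad r=\|A_1\|,$$

so that

$$w_l=(P_l-I)A_1+P_lB,\qquad w_l\perp A_0. \tag{B.5}$$

**Lemma 6.** *In cases (b) and (c) of Proposition 3, always using model 1 is beaten.*

*Proof.* Let $\nu=1$ in case (b) and $\nu=2$ in case (c). The field $Y=A_1+2A_0$ has divergence $k_1$ in case (b) and $k_1+q$ in case (c). In both cases

$$\operatorname{div}Y\ge3\nu+2. \tag{B.6}$$

**Step 1: choose a region.**

For two rivals, labeled 2 and 3, let $\tilde w$ be the component of $w_2$ orthogonal to $w_3$. We construct a region

$$\mathcal D=\{z:\ r>r_0,\ A_1/r\in\mathcal O,\ \|A_0\|<r^2,\ B\in\mathcal B\}$$

on which

$$r/C\le\|w_2\|,\|w_3\|\le Cr,\qquad\|\tilde w\|\ge r^{2-\nu}/C. \tag{B.7}$$

Here $r_0\ge1$, $\mathcal O$ is a nonempty open subset of the unit sphere in the range of $P-Q$, and $\mathcal B$ is a bounded open ball in $\ker P$. Conditions on zero-dimensional components are void.

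In case (b), choose the rivals so that $P_2P\ne P_3P$. Neither matrix equals $P$. So there is a unit vector $v$ in the range of $P$ for which $v$, $P_2v$ and $P_3v$ are distinct. By (2.3), $(P_2-I)v$ and $(P_3-I)v$ are linearly independent. By (B.5), a small neighborhood $\mathcal O$ of $v$ and a large $r_0$ give (B.7).

In case (c), each $I-P_l$ is injective on the range of $P-Q$. For large $r_0$, this gives the first part of (B.7) and

$$|A_1'w_3|=\big|-\|(I-P_3)A_1\|^2+A_1'P_3B\big|\ge r^2/C.$$

Thus the angle between $w_3$ and $\ker P$ is bounded away from zero. Transposing $P_2P=P_3P$ shows that $w_2-w_3=(P_2-P_3)B$ lies in $\ker P$. Since $P_2\ne P_3$, we can choose $\mathcal B$ so that this vector has length bounded away from zero. Its component orthogonal to $w_3$ is $\tilde w$, and the second part of (B.7) follows.

**Step 2: define the rule.**

On $\mathcal D$, let $v_3=(Y'w_2)\tilde w/\|\tilde w\|^2$ and $v_2=Y-v_3$. Then $v_l\perp w_l$ for $l=2,3$. Since $|Y'w_2|=|A_1'w_2|\le Cr^2$ and $\|Y\|\le Cr^\nu$, (B.7) gives $\|v_l\|\le Cr^\nu$. Hence, for a small constant $c_3>0$, the vectors

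$$e_l=-c_3r^{1-\nu}v_l/\|w_l\|$$

have length at most one.

Let $g=g_1(A_1/r)\,g_2(A_0/r^2)\,g_3(B)\,g_4(r)$ be a product of smooth functions with values in $[0,1]$. Choose them so that $g$ is supported in $\mathcal D$ and is not identically zero, and so that $g_4$ is nondecreasing and eventually equal to one. The gradient of $g$ is bounded.

Set $\delta=\epsilon g\,r^{-1-\nu}$. Choose $l\in\{2,3\}$ by a fair coin, and switch from model 1 to model $l$ as in Lemma 1 with $(e_l,\delta)$.

**Step 3: compute the risk.**

Let $\rho=\delta^2r^{1-\nu}=\epsilon^2g^2r^{-1-3\nu}$. We have $v_2+v_3=Y$, $PZ=Z-B$ and $Y\perp B$. By (A.2), the change in risk is

$$-c_1c_3\,\mathbb E[\rho\,Y'(Z-\theta)]+\frac{c_2}2\sum_{l=2,3}\mathbb E\big[\delta^3w_l'(w_l-2B)+2\delta^3w_l'(Z-\theta)\big].$$

The flow of $Y$ multiplies $A_1$ by some $\lambda$ and $A_0$ by $\lambda^2$, and fixes $B$. It leaves the first three factors of $g$ unchanged and does not decrease the fourth. By (B.6),

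$$\operatorname{div}(\rho Y)\ge(\operatorname{div}Y-1-3\nu)\rho\ge\rho.$$

Also $\delta^3|w_l'(w_l-2B)|\le C\delta^3r^2\le C\epsilon\rho$, and

$$|\operatorname{div}(\delta^3w_l)|\le C\delta^3+C\delta^2r\|\nabla\delta\|\le C\epsilon\rho.$$

By Stein's identity, the change in risk is at most $-(c_1c_3-C\epsilon)\mathbb E\rho$. For small $\epsilon$ this is negative at every $\theta$. □

**Lemma 7.** *Suppose that the matrices $P_lP$, $l\ne1$, are all equal, that $k_1\ge5$ and that $k_1+q\le7$. Then always using model 1 is admissible.*

*Proof.* Let $a$ and $H$ be as in Lemma 4. The vector $A_1$ ranges over a space of dimension $p=k_1-q\ge3$, on which each $I-P_l$, $l\neq1$, is injective.

**Step 1: construct the priors.**

For $0<t\le1/4$, let $M_t=(1-t)P+tP_2-t^2Q$. This matrix is positive semidefinite, and

$$\begin{aligned}z'(I-M_t)z&=(1-t)\|B\|^2+t\|(I-P_2)(A_1+B)\|^2+t^2\|A_0\|^2\\&\ge\big(\|B\|^2+t\|A_1\|^2+t^2\|A_0\|^2\big)/C.\end{aligned} \tag{B.8}$$

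Take the prior $N(0,M_t(I-M_t)^{-1})$, rescaled so that its marginal density is $m_t(z)=\exp\{-z'(I-M_t)z/2\}$. Its posterior mean is

$$M_tz=Pz+tw_l+\gamma_l,\qquad\gamma_l=t(P_2-P_l)B-t^2A_0.$$

**Step 2: bound the possible gain.**

Let $\Phi_t=\sum_{l\ne1}\|\gamma_l\|^3/\|w_l\|$. Inequality (A.3) and Lemma 2(ii) give

$$\int m_tH\le C\int m_tH^{2/3}\Phi_t^{1/3}. \tag{B.9}$$

By (B.5), $\|w_l\|\ge\|A_1-\bar A_l(B)\|/C$, where $\bar A_l(B)$ minimizes $\|w_l\|$ over $A_1$. By scaling,

$$\int e^{-t\|A_1\|^2/C}\,\|A_1-\bar A\|^{-1}dA_1\le Ct^{-(p-1)/2}$$

uniformly in $\bar A$. Next integrate over $A_0$ and $B$, using (B.8) and $\|\gamma_l\|\le t(\|B\|+t\|A_0\|)$. This gives

$$\int m_t\Phi_t\le Ct^{3-q-(p-1)/2}=Ct^{(7-k_1-q)/2}\le C. \tag{B.10}$$

Over any fixed ball, the integral of $m_t\Phi_t$ is $O(t^3)$.

**Step 3: let $t\to0$.**

We use the tail argument of Karlin (1958). Since $H\le C\|z\|^2$, the integral $\int m_tH$ is finite. By (B.9), (B.10) and Hölder's inequality, it is bounded in $t$. Fatou's lemma gives $\int m_0H<\infty$, where $m_0=e^{-\|B\|^2/2}$.

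On $\{\|B\|^2\le1/t\}$ we have $m_t\le e^{1/2}m_0$. By (B.8), the complement contributes at most a power of $1/t$ times $e^{-1/(Ct)}$ to $\int m_tH$. Dominated convergence therefore yields $\int|m_t-m_0|H\to0$.

Split the right side of (B.9) at $\|z\|=N$, apply Hölder's inequality to each part, and let $t\to0$. The inner part vanishes, leaving

$$\int m_0H\le C\Big(\int_{\|z\|>N}m_0H\Big)^{2/3}.$$

Letting $N\to\infty$ shows that $H=0$ almost everywhere. □

**Proof of Proposition 3.** In case (a), model $j$ shares $k_j\ge4$ predictors with a model that nests it, so Proposition 2(1) applies to that pair. Cases (b) and (c) are Lemma 6.

If none of the three cases holds, then one of the following does: $k_j\le3$; or $k_j=4$ and no other model nests model $j$; or the hypotheses of Lemma 7 hold. Admissibility follows from Lemma 5(i), Lemma 5(ii) and Lemma 7, respectively. □

**Proof of Corollary 1.** A model with at most three predictors is admissible by Lemma 5(i). Suppose that every model has at least four. If $K=2$, apply Proposition 2(1). If $K\ge3$, Proposition 1 covers the nonconstant rules and Proposition 3(a) covers the smaller models. The largest model $j$ has $k_j\ge5$, and the matrices $P_lP_j=P_l$ are distinct, so Proposition 3(b) applies. □

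### B.4 Proof of Proposition 4

Let $A=P_1Z$, $B=Z-A$, $r=\|A\|=\sqrt{W_1}$ and $b=\|B\|=\sqrt{W_2}$. Define $T$ and $\varphi\in(0,\pi/2)$ by

$$T=\tan\varphi=\frac{2c}{r\sqrt{b^2+\kappa}},$$

so that $U=\sin^2\varphi=T^2/(1+T^2)$. Let

$$F=\varphi-\sin\varphi\cos\varphi=\int_0^T\frac{2v^2}{(1+v^2)^2}\,dv.$$

We will use two bounds:

$$T\,\frac{dF}{dT}\le3F,\qquad F\le\tfrac23UT. \tag{B.11}$$

The first follows by replacing $1+v^2$ with $1+T^2$ in the integral. The second follows by comparing derivatives in $T$.

**Step 1: derive an exact risk formula.**

Let $w=B$ if $s$ selects model 1, and $w=-B$ otherwise. Put $u=w/b$ and $e=-A/r$. By (4.1), the rule switches exactly when $(x'u)(x'u-T\,x'e)<0$.

In the plane spanned by $e$ and $u$, this event is a pair of opposite wedges of angle $\varphi$. The projection of $x$ on that plane has a uniform angle, independent of its length, and expected squared length two. Components of $x$ orthogonal to the plane contribute nothing, by symmetry. Integrating over the angle gives

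$$\mathbb E_x[\mathbf 1\{\text{switch}\}(x'u)\,x]=\pi^{-1}(Ue+Fu).$$

The last step in the proof of Lemma 1 now yields

$$\pi\{R(\theta,s)-R(\theta,a^*)\}=\mathbb E[2bU\,A'(A-\theta_A)/r]-\mathbb E[F\Lambda],$$

where

$$\Lambda=\begin{cases}\|B-\theta_B\|^2-\|\theta_B\|^2=b^2-2B'\theta_B,&b^2\le\bar W,\\ \|\theta_B\|^2-\|B-\theta_B\|^2=b^2-2B'(B-\theta_B),&b^2>\bar W.\end{cases}$$

Since $r\,\partial U/\partial r=-2U(1-U)$, the divergence of $UA/r$ with respect to $A$ is $U(q-3+2U)/r$. Stein's identity gives

$$\pi\{R(\theta,s)-R(\theta,a^*)\}=\mathbb E\big[2(b/r)\,U(q-3+2U)\big]-\mathbb E[F\Lambda]. \tag{B.12}$$

**Step 2: bound $\mathbb E[F\Lambda]$.**

Condition on $A$. Pairing $B$ with $-B$ shows that $\mathbb E[B'\theta_B\mid b]\ge0$. The event $\{b^2\le\bar W\}$ therefore contributes at most $\mathbb E[Fb^2\mathbf 1\{b^2\le\bar W\}]$.

On $\{b^2>\bar W\}$, apply the divergence theorem to the field $FB$. The boundary term is nonnegative because the field points away from the origin. With $t=b/\sqrt{b^2+\kappa}$, we have $b\,\partial T/\partial b=-t^2T$, so (B.11) gives $b\,\partial F/\partial b\ge-3t^2F$. Hence

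$$\mathbb E[F\,B'(B-\theta_B)\mathbf 1\{b^2>\bar W\}]\ge\mathbb E[(d-3t^2)F\,\mathbf 1\{b^2>\bar W\}].$$

This event thus contributes at most $\mathbb E[F(b^2+6t^2-2d)\mathbf 1\{b^2>\bar W\}]$. By the choice of $\kappa$,

$$6t^2-2d\le(6-2d)t^2\le\frac{\kappa t^2}2\le\frac{\kappa t}{1+t}=b\sqrt{b^2+\kappa}-b^2.$$

Adding the two contributions and using (B.11),

$$\mathbb E[F\Lambda]\le\mathbb E\big[Fb\sqrt{b^2+\kappa}\big]\le\tfrac43c\,\mathbb E[(b/r)U].$$

Substituting into (B.12) proves (4.2). □

### B.5 Proof of Proposition 5

We use (B.12), the independence of $r$ and $b$, and the bounds $F\le\pi/2$ and $\mathbb Er^{-2}\le1/(q-2)$.

In part (1), $R(\theta,s)=q+O(1)$ and $\mathbb E|\Lambda|=O(1)$. Moreover $r^2/q\to1+\alpha$ and $U\to1$ in probability, while $b\sqrt q/r$ is bounded in $L^2$. The first term on the right of (B.12) is therefore $2\,\mathbb E[b]\sqrt{q/(1+\alpha)}+o(\sqrt q)$, which gives the expansion. A combination whose weight does not depend on $x$ has risk $\mathbb E\|A-\theta_A\|^2+\mathbb E\|\omega B-\theta_B\|^2\ge q$.

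In part (2), $|\Lambda|$ is distributed as $|\chi_q^2-q|$. Hence $\mathbb E|\Lambda|=O(\sqrt q)$ and $R(\theta,s)=2q+O(\sqrt q)$. In probability, $r^2/q\to2$ and $b^2/q\to2$, so $U\to1/2$. Since $b/r$ is bounded in $L^2$, (B.12) gives $R(\theta,s)-R(\theta,a^*)=q/\pi+o(q)$. □

### B.6 Proof of Proposition 6

By the ergodic theorem, $\hat\Sigma\to\Sigma$ and $RSS_2/n\to\sigma^2$ in probability. The central limit theorem for stationary ergodic martingale differences gives

$$n^{-1/2}\sum_{t<n}x_t\varepsilon_{t+1}\Rightarrow N(0,\sigma^2\Sigma).$$

Removing the last $\lfloor n^{1/4}\rfloor$ terms changes this sum by $o_P(1)$. By mixing, the shortened sum is asymptotically independent of $x_n$. The standardized pair $(Z,x)$ of Section 2.1 therefore converges in distribution to an independent pair, with $Z\sim N(\theta,I)$ and $x$ as in Assumption 2. Here $\theta$ is the limit of $\Gamma'^{-1}\bar\beta/\sigma$.

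Since $\Gamma$ is lower triangular, $P_1$ is the projection on the first $q$ coordinates for every $n$. In the limit, ties in (4.1) and the event $W_2=\bar W$ have probability zero. By the continuous mapping theorem, the scaled forecast error of each rule converges in distribution to its counterpart in (2.2). Bounded convergence in $n$, followed by monotone convergence in $M$, shows that the two trimmed risks are $R(\theta,a^*)$ and $R(\theta,s)$. The result follows from Proposition 4. □
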